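\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gamb}{gamb}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\st}{st}
\newcommand{\rewards}{\mathcal{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\begin{document}

\title[Subtree Perfectness in Infinite Decision Trees]{Subtree Perfectness in Infinite Decision Trees: Countable Additivity, Discreteness, and the Measure Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study subtree perfectness in decision trees whose chance nodes may have infinitely many branches, assuming neither probabilities nor utilities. For countable chance nodes, a subtree perfect choice function that is state independent, has no null events, and is atomless in an ordinal sense, must refine expected utility for a countably additive probability and a bounded utility. No continuity axiom is needed. For arbitrary chance nodes, and at least two rewards, all subtree perfect choice functions on a possibility space are discrete if and only if the space has no countably additive probability that is defined on all subsets and vanishes on points. If the unit interval does have such a probability, then some extension of Lebesgue measure can be conditioned on every non-empty set so that the law of total probability holds in every partition.
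\end{abstract}

\maketitle

\section{Introduction}

A plan for a sequential decision problem tells the subject what to do in each of its parts. Each part is also a decision problem, with a solution of its own. Huntley and Troffaes \cite{ht11} call a theory of choice \emph{subtree perfect} if the two always agree. Without assuming probabilities or utilities, they show that this amounts to choosing by total preorders that obey a sure-thing principle. Their trees and possibility spaces are finite. In later work \cite{ht12} they find little besides expected utility that passes the test, and they note that expected utility can fail it when a chance arc has probability zero.

Statistical observations, however, often have infinitely many values, and for a continuous observation every arc has probability zero. An example in the style of de Finetti \cite{definetti} shows that such trees impose new constraints. A subject regards all natural numbers as equally likely, and must bet on the parity of an unknown one. Before betting, she learns in which cell of a partition it lies. If every cell holds two even numbers and one odd number, she bets on even in every subtree. Subtree perfectness then makes her prefer even to odd at the root. But there is also a partition in which every cell holds two odd numbers and one even number. So her choices cannot be subtree perfect in both trees.

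We ask which theories of choice survive in infinite trees, and whether any of them can express a belief that is spread over a continuum. Throughout, trees have bounded depth and finitely many options at each decision node.

First, we allow countable chance nodes. Suppose that the subject ranks rewards in the same non-trivial way given every non-empty event, that her ranking of bets does not depend on the prizes, and that this ranking has no atoms in a sense defined below. Then subtree perfectness forces her choices to refine expected utility, for a countably additive probability and a bounded utility (Theorem~\ref{thm:eu}). Hammond \cite{hammond} needs a separate continuity assumption to reach expected utility, and Villegas \cite{villegas} needs one to reach countable additivity. Here the required continuity is derived from the trees.

Next, we allow arbitrary chance nodes, so that every subset is an event. Call a choice function \emph{discrete} if, roughly, each state outweighs all less important states together, once finitely many of them are set aside. Provided there are at least two rewards, we show that subtree perfectness forces discreteness on a space $\Omega$ exactly when $\Omega$ has no countably additive probability that is defined on all subsets and vanishes on points (Theorem~\ref{thm:discrete}). So the question whether diffuse beliefs can be subtree perfect is equivalent to the measure problem of Banach and Ulam \cite{ulam}. On the unit interval the answer is no under the continuum hypothesis. It is yes in some models of set theory, if a measurable cardinal is consistent.

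The positive half is perhaps the more surprising. Schervish, Seidenfeld, and Kadane \cite{ssk84,ssk17} showed that failures of additivity lead to failures of conglomerability, that is, to conflicts like the one in our example. Their theorem for uncountable partitions excludes weakly inaccessible cardinals. We show that in the excluded case the conflict can disappear. If Lebesgue measure extends to all subsets of $[0,1]$, then one such extension is refined by a subtree perfect choice function, and has conditional probabilities that disintegrate it in every partition at once (Theorem~\ref{thm:lebesgue}).

Section~\ref{sec:trees} sets up trees and their solutions. Section~\ref{sec:perfect} gives necessary conditions and sufficient conditions for subtree perfectness. Section~\ref{sec:importance} derives continuity, and then probability, from these conditions. Sections~\ref{sec:countable} and~\ref{sec:arbitrary} contain the main theorems, and Section~\ref{sec:discussion} relates them to earlier work. Lemmas are proved in the appendix. We use the axiom of choice freely.

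\section{Decision Trees}\label{sec:trees}

\subsection{Definition and Notation}

Let $\Omega$ be a non-empty possibility space and $\rewards$ a set of rewards. We work in two settings.
\begin{itemize}
\item In the \emph{countable setting}, the events form a $\sigma$-algebra on $\Omega$, and partitions are finite or countable. A \emph{gamble on} a non-empty event $A$ is a map $A\to\rewards$ that takes countably many values, each of them on an event.
\item In the \emph{unrestricted setting}, every subset of $\Omega$ is an event, every partition is allowed, and every map $A\to\rewards$ is a gamble on $A$.
\end{itemize}
The cells of a partition are non-empty events. Statements that do not name a setting hold in both. For disjoint $A$ and $B$, the gamble that equals $X$ on $A$ and $Z$ on $B$ is written $AX\oplus BZ$. Rewards are identified with constant gambles.

Every tree $T$ has a non-empty conditioning event $\ev(T)$, and has one of three forms:
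\begin{itemize}
\item a leaf with a reward;
\item a decision node $T_1\sqcup\dots\sqcup T_n$, where $n$ is finite and $\ev(T_i)=\ev(T)$;
\item a chance node $\bigodot_{i}E_iT_i$, where $(E_i)$ is a partition of $\ev(T)$ and $\ev(T_i)=E_i$.
\end{itemize}
The depth of each tree is bounded. As in \cite{hammond}, a chance node partitions the current event rather than $\Omega$. This removes the need for the conditioning property of \cite{ht11}.

\subsection{Normal Form Solutions}

A \emph{strategy} keeps one arc at each decision node that it reaches. It determines a gamble on $\ev(T)$, and $\gamb(T)$ is the set of these gambles. This set may be infinite. Every gamble is produced by a single chance node, which we denote by the gamble itself. In particular, once a chance node may reveal the state, every map is the gamble of some tree. That is why the unrestricted setting has no measurability condition.

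\begin{definition}
A \emph{choice function} $\opt$ selects a non-empty subset $\opt(\mathcal{X}|A)$ of $\mathcal{X}$, whenever $\mathcal{X}=\gamb(T)$ and $A=\ev(T)$ for some tree $T$. The solution $\norm_{\opt}(T)$ consists of the strategies whose gambles are selected. These strategies are called \emph{optimal}.
\end{definition}

\section{Subtree Perfectness}\label{sec:perfect}

\subsection{Definition}

Write $\st_N(T)$ for the subtree of $T$ at a node $N$. For a set of strategies, $\st_N$ keeps those that reach $N$ and restricts them to this subtree.

\begin{definition}[Huntley and Troffaes \cite{ht11}]
A choice function $\opt$ is \emph{subtree perfect} if
\[
\st_N(\norm_{\opt}(T))=\norm_{\opt}(\st_N(T))
\]
for every tree $T$ and every node $N$ reached by some optimal strategy of $T$.
\end{definition}

\subsection{Necessary Conditions and Sufficient Conditions}

For gambles on $A$, write $X\succeq_A Y$ if $X\in\opt(\{X,Y\}|A)$, and let $\succ_A$ be the strict part. Gambles on larger events are compared through their restrictions to $A$.

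\begin{property}[Total preorder]\label{p:order}
Each $\succeq_A$ is a total preorder, and every element of $\opt(\mathcal{X}|A)$ is a greatest element of $\mathcal{X}$.
\end{property}

\begin{property}[Mixture property]\label{p:mix}
For disjoint non-empty events $A$ and $B$, we have $X\succeq_A Y$ if and only if $AX\oplus BZ\succeq_{A\cup B}AY\oplus BZ$.
\end{property}

\begin{property}[Strict partition property]\label{p:strict}
If $(E_i)$ is a partition of $A$ and $X\succ_{E_i}Y$ for all $i$, then $X\succ_A Y$.
\end{property}

\begin{lemma}\label{l:necessary}
A subtree perfect choice function satisfies Properties~\ref{p:order}, \ref{p:mix}, and~\ref{p:strict}.
\end{lemma}

Property~\ref{p:strict} says nothing about cells where the gambles tie. Our examples will satisfy a stronger condition.

\begin{property}[Full partition property]\label{p:full}
If $(E_i)$ is a partition of $A$ and $X\succeq_{E_i}Y$ for all $i$, then $X\succeq_A Y$. If also $X\succ_{E_i}Y$ for some $i$, then $X\succ_A Y$.
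\end{property}

\begin{lemma}\label{l:sufficient}
Suppose that total preorders $\succeq_A$ satisfy Property~\ref{p:full}. Then every set $\gamb(T)$ has a greatest element, and selecting all greatest elements is a subtree perfect choice function.
\end{lemma}

\subsection{A Family of Examples}

Let $\mu$ be a countably additive probability on the events, $u\colon\rewards\to\mathbb{R}$ a bounded function, and $<$ a well-ordering of $\Omega$. For gambles $X$ and $Y$ on $A$, put $\Delta=u\circ X-u\circ Y$. The \emph{lexicographic preorders} of $(\mu,u,<)$ have $X\succeq_A Y$ when
\begin{itemize}
\item $\int_A\Delta\,d\mu>0$, or
\item $\int_A\Delta\,d\mu=0$, and $\Delta$ is either zero throughout $A$, or positive at the least state of $A$ where it is not zero.
\end{itemize}
These are total preorders. They maximize expected utility and use the well-ordering to break ties.

\begin{definition}
In the unrestricted setting, $(\mu,<)$ is \emph{normal} if, for every partition of $\Omega$, almost every state that lies in a cell of probability zero is the least element of its cell.
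\end{definition}

\begin{lemma}\label{l:lex}
The lexicographic preorders satisfy Property~\ref{p:full} in the countable setting. They satisfy it in the unrestricted setting if $(\mu,<)$ is normal.
\end{lemma}

\section{The Importance of Events}\label{sec:importance}

In this section $\opt$ is subtree perfect. We compare events by asking where the subject would rather have a given improvement.

\begin{definition}
An \emph{improvement on} a non-empty event $D$ is a pair $(X,Y)$ of gambles on $D$ with $Y\succ_A X$ for every non-empty event $A\subseteq D$. Its \emph{importance order} is the total preorder on the events in $D$ for which $A\succeq B$ means
\[
AY\oplus(D\setminus A)X\ \succeq_D\ BY\oplus(D\setminus B)X.
\]
\end{definition}

In the unrestricted setting, Property~\ref{p:strict} shows that $(X,Y)$ is an improvement as soon as $Y$ is strictly better in every state of $D$. By Property~\ref{p:mix}, restricting an improvement to a smaller event restricts its importance order. For the rest of this section we fix an improvement on $D$, and all events lie in $D$.

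\begin{lemma}\label{l:rules}
The importance order obeys the following rules.
\begin{enumerate}
\item[(a)] If $A\subsetneq B$, then $A\prec B$.
\item[(b)] If $C$ is disjoint from $A\cup B$, then $A\succeq B$ if and only if $A\cup C\succeq B\cup C$.
\item[(c)] If the events $A_i\cup B_i$ form a partition of their union, and $A_i\succ B_i$ for all $i$, then $\bigcup A_i\succ\bigcup B_i$.
\item[(d)] If $A_1,\dots,A_k$ are disjoint and $A_i\succeq B_i$ for all $i$, then $\bigcup A_i\succeq\bigcup B_i$. The conclusion is strict if one of the comparisons is strict.
\end{enumerate}
\end{lemma}

The next lemma is the general form of the parity example.

\begin{lemma}\label{l:ascent}
No infinite sequence of disjoint non-empty events satisfies $E_1\preceq E_2\preceq\cdots$. Hence every non-empty family of disjoint non-empty events has a greatest member.
\end{lemma}

The following lemma replaces the continuity axiom.

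\begin{lemma}[Vanishing tails]\label{l:tails}
Let $E_1,E_2,\dots$ be disjoint events, and let $C$ be a non-empty event with $E_n\preceq C$ for all $n$. Then $\bigcup_{n\ge m}E_n\prec C$ for some $m$.
\end{lemma}

There is no probability yet, but there is a natural substitute for probability zero.

\begin{definition}
An event $A$ is \emph{negligible} if there is an infinite sequence of pairwise disjoint events $E_n$ with $E_n\succeq A$ for all $n$. An event is \emph{atomless} if each of its non-negligible subevents is the union of two disjoint non-negligible events.
\end{definition}

The $E_n$ may be empty, so $\emptyset$ is negligible. If $A\preceq B$ and $B$ is negligible, then so is $A$. So negligible events lie strictly below all the others.

\begin{lemma}\label{l:ideal}
Countable unions of negligible events are negligible, and $D$ is not negligible. Every family of disjoint non-negligible events is countable.
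\end{lemma}

\begin{lemma}\label{l:probability}
Let $S$ be atomless and not negligible. Then there is a countably additive probability $P$ on the events in $S$ such that $P(A)>P(B)$ implies $A\succ B$, and $P(A)=0$ exactly when $A$ is negligible.
\end{lemma}

This $P$ has no atoms. So by Sierpi\'nski's theorem \cite{sierpinski}, every event in $S$ can be cut into parts with any prescribed proportions of its probability.

\section{Countable Chance Nodes}\label{sec:countable}

We now work in the countable setting. The following two properties are Savage's postulates of state independence \cite{savage}, in a form without null events.

\begin{property}[Common ranking of rewards]\label{p:rewards}
All the relations $\succeq_A$ rank the rewards in the same way, and not all rewards are ranked equal.
\end{property}

Under this property, every pair of rewards $d=(s,r)$ with $r\succ_\Omega s$ is an improvement on $\Omega$. We call it a \emph{step}.

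\begin{property}[Common ranking of bets]\label{p:bets}
All steps have the same importance order.
\end{property}

\begin{property}[No atoms]\label{p:atomless}
In this order, $\Omega$ is atomless.
\end{property}

None of these properties asks for continuity. If only finite trees were considered, they could all be met using a probability that is merely finitely additive, or a utility that is unbounded.

We say that $\opt$ \emph{refines expected utility for} $(P,u)$ if, for every non-empty event $A$ and all gambles $X$ and $Y$ on $A$,
\begin{equation}\label{eq:refine}
\int_A u\circ X\,dP>\int_A u\circ Y\,dP\quad\Longrightarrow\quad X\succ_A Y.
\end{equation}
By Property~\ref{p:order}, every optimal strategy then maximizes conditional expected utility in every tree whose conditioning event has positive probability.

To find $u$ we compare different steps. Let $A_1,A_2,\dots$ be disjoint non-empty events, and $d_1,d_2,\dots$ steps. By Property~\ref{p:strict}, taking $d_n$ on $A_n$ for each $n$ is an improvement on $\bigcup A_n$. Write $d_iA_i\succeq d_jA_j$ if $A_i\succeq A_j$ in its importance order. By Property~\ref{p:mix}, this does not depend on the other terms. Such comparisons are therefore transitive whenever the events involved are pairwise disjoint.

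\begin{lemma}\label{l:utility}
Let $\opt$ be subtree perfect with Properties~\ref{p:rewards}, \ref{p:bets}, and~\ref{p:atomless}, and let $P$ be given by Lemma~\ref{l:probability} for $S=\Omega$. There are a step $e$ and a bounded non-constant $u\colon\rewards\to\mathbb{R}$ such that $r\succeq_\Omega s$ implies $u(r)\ge u(s)$, and such that for every step $d=(s,r)$ and all disjoint non-empty $A$ and $B$ with $P(B)>0$,
\begin{align*}
(u(r)-u(s))P(A)>P(B)&\ \Longrightarrow\ dA\succ eB,\\
(u(r)-u(s))P(A)<P(B)&\ \Longrightarrow\ dA\prec eB.
\end{align*}
\end{lemma}

\begin{theorem}[Expected utility theorem]\label{thm:eu}
In the countable setting, every subtree perfect choice function with Properties~\ref{p:rewards}, \ref{p:bets}, and~\ref{p:atomless} refines expected utility for some atomless countably additive probability $P$ and some bounded non-constant utility $u$. Conversely, for every such $P$ and $u$, expected utility is refined by a subtree perfect choice function with these three properties.
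\end{theorem}

\begin{proof}
Take $P$, $u$, and $e$ from Lemma~\ref{l:utility}. Let $X$ and $Y$ be gambles on $A$ that satisfy the left side of Eq.~\eqref{eq:refine}. Partition $A$ into cells $A_i$ on which both gambles are constant, and put
\[
g_i=\int_{A_i}(u\circ X-u\circ Y)\,dP,\qquad\text{so that}\quad\sum_i g_i>0.
\]

First, suppose that there are finitely many cells. Cutting every cell into $k$ parts of equal probability divides $A$ into $k$ events, each with a positive integral. By Property~\ref{p:strict}, it suffices to treat each of these. So we may assume that $P(A)$ is as small as we like. Since $u$ is bounded, there is then room outside $A$ for disjoint events $B_i$ with
\[
0<P(B_i)<g_i\quad\text{if }g_i>0,\qquad P(B_i)>|g_i|\quad\text{if }g_i\le 0.
\]
Let $B^+$ be the union of the $B_i$ of the first kind, and $B^-$ the union of the others. Choosing each $P(B_i)$ close to $|g_i|$, we can arrange that $P(B^+)>P(B^-)$.

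Write $e=(e_0,e_1)$, and consider the gambles
\begin{align*}
Y'&=AY\oplus B^+e_1\oplus B^-e_0,\\
X'&=AX\oplus B^+e_0\oplus B^-e_1,\\
X''&=AX\oplus B^+e_1\oplus B^-e_0.
\end{align*}
On each event $A_i\cup B_i$, the gamble $X'$ is strictly better than $Y'$. This follows from Lemma~\ref{l:utility}, except when $g_i\le0$ and $X\succeq_{A_i}Y$, where it follows from Property~\ref{p:mix}. So $X'$ is strictly better than $Y'$, by Property~\ref{p:strict}. Also $X''$ is strictly better than $X'$, because $P(B^+)>P(B^-)$. Since $X''$ and $Y'$ agree outside $A$, Property~\ref{p:mix} gives $X\succ_A Y$.

Next, suppose that the cells are $A_1,A_2,\dots$. The series $\sum g_i$ converges absolutely, so there is an $m$ with
\[
\delta=\sum_{i\le m}g_i>\sum_{n>m}|g_n|.
\]
Choose positive numbers $t_n$, for $n>m$, with sum $1$ and $t_n\delta>|g_n|$. Divide $A_1\cup\dots\cup A_m$ into events $F_n$, for $n>m$, where $F_n$ holds the proportion $t_n$ of the probability of each of these $m$ cells. On $F_n\cup A_n$ both gambles take finitely many values, and the integral is $t_n\delta+g_n>0$. So $X\succ_{F_n\cup A_n}Y$ for all $n>m$, and Property~\ref{p:strict} gives $X\succ_A Y$.

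For the converse, take the lexicographic preorders of $(P,u,<)$ for any well-ordering. They give a subtree perfect choice function, by Lemmas~\ref{l:sufficient} and~\ref{l:lex}. Eq.~\eqref{eq:refine} and Properties~\ref{p:rewards} and~\ref{p:bets} are immediate. Since $P$ is atomless, the negligible events are exactly those of probability zero, and Property~\ref{p:atomless} follows.
\end{proof}

\section{Arbitrary Chance Nodes}\label{sec:arbitrary}

We now work in the unrestricted setting, and drop Properties~\ref{p:rewards}, \ref{p:bets}, and~\ref{p:atomless}.

\subsection{Discreteness}

\begin{definition}
An importance order on $D$ is \emph{discrete} if the states of $D$ can be listed as a finite or transfinite sequence $(a_\alpha)$, in non-increasing order of importance, so that for every $\alpha$ there is a finite $n$ with
\begin{equation}\label{eq:discrete}
\{a_\alpha\}\succ\{a_\beta\colon\beta\ge\alpha+n\}.
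\end{equation}
A subtree perfect choice function is \emph{discrete} if all of its importance orders are.
\end{definition}

In a discrete order, some finite set of states outweighs its complement. Moreover, the list breaks into countable blocks at the limit ordinals, and each single state outweighs all later blocks together. Positive probability mass functions give discrete orders, and so does the order that compares two events by the least state at which they differ.

\begin{definition}
A probability is \emph{diffuse} if it is countably additive, is defined on all subsets, and vanishes on points. A set is \emph{large} if it carries a diffuse probability.
\end{definition}

A set with a large subset is large. Ulam \cite{ulam} showed that the cardinality of a large set is at least a weakly inaccessible cardinal. In particular, $[0,1]$ is not large under the continuum hypothesis. Solovay \cite{solovay} showed that largeness of $[0,1]$ is consistent with the usual axioms of set theory if and only if the existence of a measurable cardinal is. The next lemma is a version of his construction of normal measures.

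\begin{lemma}\label{l:normal}
Every large set has a diffuse probability $\mu$ and a well-ordering $<$ such that $(\mu,<)$ is normal.
\end{lemma}

\begin{theorem}[Discreteness theorem]\label{thm:discrete}
In the unrestricted setting, with at least two rewards, every subtree perfect choice function on $\Omega$ is discrete if and only if $\Omega$ is not large.
\end{theorem}

\begin{proof}
``if''. We show that an importance order on any set $D$ that is not large is discrete. By Lemma~\ref{l:ascent}, we can list $D$ by repeatedly taking a most important state among those that remain. Fix $\alpha$, and restrict the order to $D_\alpha=\{a_\beta\colon\beta\ge\alpha\}$. Negligibility now refers to this restricted order.

The states whose singletons are not negligible form an initial segment of $D_\alpha$. Each of them has only finitely many predecessors in $D_\alpha$. So they are the states $a_{\alpha+j}$ with $j<k$, where $k$ is finite or is the first infinite ordinal. Let $S$ be the set of all other states of $D_\alpha$.

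Suppose that $S$ is not negligible. If $S$ is atomless, then Lemma~\ref{l:probability} gives a diffuse probability on $S$. Otherwise, some non-negligible $B\subseteq S$ cannot be split into two non-negligible parts. Give probability $0$ to the negligible subsets of $B$, and $1$ to the others. By Lemma~\ref{l:ideal} this is countably additive, and it vanishes on points. In both cases $D$ is large, a contradiction.

So $S$ is negligible. As $D_\alpha$ is not, $k\ge1$. If $k$ is finite, then $\{a_\alpha\}\succ S$, which is Eq.~\eqref{eq:discrete} with $n=k$. If $k$ is infinite, then Lemma~\ref{l:tails} gives a finite $m$ with $\{a_{\alpha+j}\colon m\le j<k\}\prec\{a_\alpha\}$. Since $S\prec\{a_{\alpha+m}\}$, replacing $a_{\alpha+m}$ by $S$ makes the left side smaller still. This is Eq.~\eqref{eq:discrete} with $n=m+1$.

``only if''. Let $\Omega$ be large. Take $(\mu,<)$ from Lemma~\ref{l:normal}, and any bounded non-constant $u$. By Lemmas~\ref{l:sufficient} and~\ref{l:lex}, the lexicographic preorders give a subtree perfect choice function. Two rewards of different utility form an improvement on $\Omega$. In its importance order every finite set lies below its complement, because $\mu$ is diffuse. So this order is not discrete.
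\end{proof}

\subsection{Lebesgue Measure}

A \emph{full conditional probability} assigns to every non-empty $A\subseteq\Omega$ a probability $P(\cdot|A)$ on all subsets, such that $P(A|A)=1$, and $P(C|A)=P(C|B)P(B|A)$ whenever $C\subseteq B\subseteq A$ and $B\ne\emptyset$ \cite{dubins}.

\begin{theorem}\label{thm:lebesgue}
Let $\Omega=\rewards=[0,1]$, in the unrestricted setting. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $[0,1]$ is large.
\item[(ii)] Some subtree perfect choice function strictly prefers higher rewards in every state, and has $X\succ_\Omega Y$ whenever $X$ and $Y$ are Borel gambles and $X$ has the greater Lebesgue integral.
\item[(iii)] There is a full conditional probability such that every $P(\cdot|A)$ is countably additive, $P(\cdot|\Omega)$ extends Lebesgue measure, and
\begin{equation}\label{eq:total}
P(C|A)=\int_A P(C|H(\omega))\,P(d\omega|A)
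\end{equation}
for every set $C$, every non-empty $A$, and every partition of $A$. Here $H(\omega)$ is the cell that contains $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (iii), $P(\cdot|\Omega)$ is diffuse. Under (ii), the improvement from $0$ to $1$ puts every finite set below its complement, so Theorem~\ref{thm:discrete} applies. Hence each of (ii) and (iii) implies (i).

Assume (i), and take a normal pair $(\mu',<')$ on $[0,1]$ from Lemma~\ref{l:normal}. The probability $\mu'$ has no atoms. Indeed, on an atom each binary digit would be constant almost surely, and so one point would carry its whole mass. By repeated halving, there is therefore a map $f\colon[0,1]\to[0,1]$ such that $\mu=\mu'\circ f^{-1}$ extends Lebesgue measure.

Let $M$ be the set of $<'$-least elements of the non-empty fibres of $f$. The fibres have probability zero, so $\mu'(M)=1$ by normality, and $f$ is injective on $M$. Define a well-ordering $<$ by listing $f(M)$ first, in the order of $M$, and then the remaining points. The pair $(\mu,<)$ is normal. To see this, pull any partition back along $f$. If $x\in M$ is the $<'$-least element of $f^{-1}(H)$, then $f(x)$ is the $<$-least element of $H$, so the normality of $(\mu',<')$ carries over.

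With $u(r)=r$, the lexicographic preorders of $(\mu,u,<)$ give (ii), by Lemmas~\ref{l:sufficient} and~\ref{l:lex}. For (iii), define
\[
P(C|A)=\begin{cases}
\mu(C\cap A)/\mu(A)&\text{if }\mu(A)>0,\\
1_C(\min A)&\text{if }\mu(A)=0.
\end{cases}
\]
Let $C\subseteq B\subseteq A$ with $B\neq\emptyset$. If $P(B|A)=0$, then both sides of the product rule vanish. Otherwise either $\mu(B)>0$, or $\mu(A)=0$ and $\min A=\min B$. In both cases the rule is immediate.

It remains to check Eq.~\eqref{eq:total}. If $\mu(A)=0$, then both sides equal $1_C(\min A)$. Let $\mu(A)>0$. Only countably many cells $H$ have positive probability, and each contributes $\mu(C\cap H)/\mu(A)$ to the integral. On the union $U$ of the other cells, normality gives $P(C|H(\omega))=1_C(\omega)$ almost everywhere. So $U$ contributes $\mu(C\cap U)/\mu(A)$, and the contributions add up to $P(C|A)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

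\subsection{Relationship Between Subtree Perfectness and Countable Additivity}

In the countable setting, every atomless countably additive probability is compatible with subtree perfectness. In the unrestricted setting the choice of probability matters, and Lemma~\ref{l:normal} cannot simply be skipped.

\begin{proposition}\label{prop:selective}
In the unrestricted setting, let $\succeq$ be an importance order on $\Omega$ of a subtree perfect choice function. Let $P$ be a probability on all subsets such that $P(A)>P(B)$ implies $A\succ B$. Then for every partition of $\Omega$ into cells that are not large, some set of probability one meets each cell in a countable set.
\end{proposition}

\begin{proof}
By the proof of Theorem~\ref{thm:discrete}, the order is discrete on each cell $H_i$. Let $(a_{i,\alpha})$ be the corresponding list, and let $S_i$ consist of its states of infinite index. Consider only those $i$ with $S_i\ne\emptyset$. For every finite $n$, Eq.~\eqref{eq:discrete} gives $\{a_{i,n}\}\succ S_i$. By Lemma~\ref{l:rules}(c), the set $W_n$ of all these $a_{i,n}$ satisfies $W_n\succ\bigcup S_i$. The $W_n$ are disjoint, so $P(\bigcup S_i)=0$.
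\end{proof}

If large sets exist, then some diffuse probabilities fail this test. Let $\kappa$ be the least large cardinal, and $\nu$ a diffuse probability on it. Every proper initial segment of $\kappa$ has probability zero. So
\[
P(B)=\int\nu\{\beta\colon(\alpha,\beta)\in B\}\,\nu(d\alpha)
\]
is a diffuse probability on $\{(\alpha,\beta)\colon\alpha<\beta<\kappa\}$. Partition this space by the value of $\beta$, so that no cell is large. If $B$ has at most one point in each cell, then the sets in the integrand are disjoint. Only countably many of them have positive probability, and so $P(B)=0$. Hence every set that meets each cell in a countable set has probability zero.

\subsection{Related Work}

Properties~\ref{p:order} and~\ref{p:mix}, and the trees used to derive them, are those of Huntley and Troffaes \cite{ht11}, whose results extend Hammond's \cite{hammond}. Property~\ref{p:strict} is an ordinal form of conglomerability \cite{definetti,dubins}.

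Schervish, Seidenfeld, and Kadane \cite{ssk84} proved that a probability which is not countably additive fails to be conglomerable in some countable partition; see also Hill and Lane \cite{hilllane}. Together with Ulam's theorem, this already gives a counterpart of the ``if'' part of Theorem~\ref{thm:discrete} for subjects who have conditional probabilities. We do not assume probabilities, and they need not exist: subtree perfect orders include the non-representable ones of Kraft, Pratt, and Seidenberg \cite{kps}.

In \cite{ssk17}, the same three authors treat countably additive probabilities whose additivity first fails at an uncountable cardinal $\kappa$. They prove non-conglomerability under some measurability assumptions, provided that $\kappa$ is not weakly inaccessible. For a diffuse probability on all subsets, $\kappa$ is always weakly inaccessible \cite{ulam}. Eq.~\eqref{eq:total} implies conglomerability, so Theorem~\ref{thm:lebesgue} shows that their proviso cannot be removed if $[0,1]$ is large. Normal measures are standard in set theory \cite{solovay}, and lexicographic tie-breaking is standard in decision theory \cite{bbd}. We have not seen them combined in this way before.

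Closest to Theorem~\ref{thm:eu} are the results of Russell and Isaacs \cite{russellisaacs} and of Russell \cite{russell}. They show that independence for countable mixtures excludes St.~Petersburg preferences and leads to bounded, possibly lexicographic, utilities. They start from lotteries with given countably additive probabilities, whereas we derive the probability and its additivity. The boundedness step in Lemma~\ref{l:utility} is a St.~Petersburg argument of their kind. For subjective probability, Villegas \cite{villegas} and Mackenzie \cite{mackenzie} obtain countable additivity from an axiom of monotone continuity. Lemma~\ref{l:tails} derives the part of that axiom which we need. Lemma~\ref{l:rules}(d) and the counting in Lemma~\ref{l:probability} follow Savage \cite{savage}.

\section{Conclusion}

Infinite chance nodes make subtree perfectness a much stronger requirement. Countable ones yield countable additivity and bounded utility, for subjects who are state independent and have no null events and no atoms. Arbitrary ones force discreteness on every space that is not large. On a large space, diffuse beliefs can be subtree perfect.

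The price of diffuse beliefs in our construction is considerable. Given any event of probability zero, the subject is certain of its least element, in a well-ordering that has no statistical meaning. The construction shows that the requirements are consistent, and we do not offer it as a method of inference.

We have not described how ties in expected utility can be broken in Theorem~\ref{thm:eu}. Nor have we determined exactly which diffuse probabilities are compatible with subtree perfectness in the unrestricted setting. Normality for some well-ordering is sufficient, and Proposition~\ref{prop:selective} gives a necessary condition.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:necessary}}

\begin{proof}
Let $\mathcal{X}=\gamb(T)$ and $A=\ev(T)$. Let $\mathcal{Y}$ be a finite subset of $\mathcal{X}$ that meets $\opt(\mathcal{X}|A)$, and let $T'$ be a decision node whose options are the elements of $\mathcal{Y}$. The tree $T'\sqcup T$ has the set of gambles $\mathcal{X}$, and some optimal strategy reaches $T'$. Subtree perfectness at $T'$ gives
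\begin{equation}\label{eq:intersection}
\opt(\mathcal{Y}|A)=\opt(\mathcal{X}|A)\cap\mathcal{Y}.
\end{equation}
Taking $\mathcal{Y}$ to be a pair shows that selected gambles are greatest.

The relation $\succeq_A$ is clearly total. Suppose that $X\succeq_A Y\succeq_A Z$, and let $\mathcal{O}=\opt(\{X,Y,Z\}|A)$. By Eq.~\eqref{eq:intersection}, if $Z\in\mathcal{O}$ then $Y\in\mathcal{O}$, and if $Y\in\mathcal{O}$ then $X\in\mathcal{O}$. As $\mathcal{O}$ is non-empty, it contains $X$, and so $X\succeq_A Z$. This proves Property~\ref{p:order}.

Property~\ref{p:mix} is subtree perfectness at the decision node of the tree $A(X\sqcup Y)\odot BZ$.

For Property~\ref{p:strict}, consider $T=\bigodot_iE_i(X\sqcup Y)$. Every strategy reaches every decision node, and at each of these only $X$ is optimal in the subtree. So $\opt(\gamb(T)|A)=\{X\}$. Since $Y\in\gamb(T)$ and $Y\neq X$, Eq.~\eqref{eq:intersection} gives $X\succ_A Y$.
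\end{proof}

\subsection{Proof of Lemma~\ref{l:sufficient}}

\begin{proof}
We use induction on the depth. Leaves are trivial. Suppose that optimal strategies exist, and that subtree perfectness holds, in the subtree at each child of the root.

If the root is a chance node, then by Property~\ref{p:full} a strategy is optimal exactly when its restriction to every child is optimal. If the root is a decision node, then among its finitely many children some have a best optimal gamble. A strategy is optimal exactly when it goes to one of these and is optimal there.

In both cases optimal strategies exist, and their restrictions to a child that is reached are exactly the optimal strategies of that child. For a deeper node, restrict first to the child above it, and then apply the induction hypothesis.
\end{proof}

\subsection{Proof of Lemma~\ref{l:lex}}

\begin{proof}
Let $(E_i)$ be a partition of $A$, with $X\succeq_{E_i}Y$ for all $i$. Only countably many cells have positive probability, and $\Delta$ has a non-negative integral on each.

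Let $U$ be the union of the other cells. In the countable setting, $\mu(U)=0$. In the unrestricted setting, note that $\Delta\ge0$ at the least element of each cell in $U$. By normality, applied after adding $\Omega\setminus A$ to the partition if it is non-empty, $\Delta\ge0$ almost everywhere on $U$. So $\int_A\Delta\,d\mu\ge0$ in both settings.

If this integral is positive, then $X\succ_A Y$. If it is zero, then so is the integral on every cell. In that case, in each cell where $\Delta$ does not vanish, its first non-zero value is positive. The same is then true in $A$, so $X\succeq_A Y$. If the comparison in some cell is strict, then $\Delta$ does not vanish on $A$, and $X\succ_A Y$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:rules}}

\begin{proof}
Rules (a) and (b) follow from the definition of an improvement and Property~\ref{p:mix}. Rule (c) follows from Properties~\ref{p:mix} and~\ref{p:strict}.

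For (d), by induction it suffices to take $k=2$. By (a) we may replace $B_2$ by $B_2\setminus B_1$, so assume that $B_1$ and $B_2$ are disjoint. By (b),
\[
A_1\cup(A_2\setminus B_1)\succeq B_1\cup(A_2\setminus B_1)=A_2\cup(B_1\setminus A_2)\succeq B_2\cup(B_1\setminus A_2).
\]
The event $A_2\cap B_1$ is disjoint from both ends. Adding it gives $A_1\cup A_2\succeq B_1\cup B_2$. A strict hypothesis makes one of the two displayed comparisons strict.
\end{proof}

\subsection{Proof of Lemma~\ref{l:ascent}}

\begin{proof}
Given such a sequence, let $F_1$ be its first term, $F_2$ the union of the next two terms, $F_3$ the union of the next three, and so on. By Lemma~\ref{l:rules}(a) and~(d), $F_1\prec F_2\prec\cdots$. Apply Lemma~\ref{l:rules}(c) to the pairs $(F_{2k+1},F_{2k})$, and then to the pairs $(F_{2k},F_{2k-1})$, for $k\ge1$. This gives
\[
F_3\cup F_5\cup\cdots\ \succ\ F_2\cup F_4\cup\cdots\ \succ\ F_1\cup F_3\cup F_5\cup\cdots,
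\]
which contradicts Lemma~\ref{l:rules}(a). Finally, a family with no greatest member would contain a strictly increasing sequence.
\end{proof}

\subsection{Proof of Lemma~\ref{l:tails}}

\begin{proof}
We may discard the empty terms and assume that infinitely many terms remain. Write $U_m=\bigcup_{n\ge m}E_n$.

First we prove a finite version of the claim:
\begin{equation}\label{eq:finite}
\text{for some $m$, every finite union of terms $E_n$ with $n\ge m$ is $\prec C$.}
\end{equation}
If this fails, then there are disjoint finite unions $G_1,G_2,\dots$ of terms with $G_j\succeq C$. Take each to be minimal, so that it is the union of an event $\prec C$ and one term $\preceq C$. By Lemma~\ref{l:rules}(d), a union of $2k$ of the $G_j$ is at least as important as any union of $k$ of them. Grouping the $G_j$ into successive batches of sizes $1,2,4,\dots$ contradicts Lemma~\ref{l:ascent}. So Eq.~\eqref{eq:finite} holds, for every sequence and every $C$ as in the lemma.

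Next, let $Z_1$ be a greatest term, $Z_2$ a greatest term among the rest, and so on. For each $k$, all but finitely many terms are $\preceq Z_k$. Applying Eq.~\eqref{eq:finite} with $Z_k$ in place of $C$, we find $m_1<m_2<\cdots$ such that every finite union of terms with index at least $m_k$ is $\prec Z_k$.

Take any infinite set of indices $k_1<k_2<\cdots$, and put $W=\bigcup_jZ_{k_j}$. Let $B_j$ be the union of those $E_n$ with $m_{k_j}\le n<m_{k_{j+1}}$ that are not contained in $W$. Then $Z_{k_j}\succ B_j$, and the events $Z_{k_j}\cup B_j$ are disjoint. By Lemma~\ref{l:rules}(a) and~(c),
\begin{equation}\label{eq:sparse}
W\succ U_m\setminus W\quad\text{for all sufficiently large }m.
\end{equation}

Now suppose that $U_m\succeq C$ for all $m$. Let $m_0$ be as in Eq.~\eqref{eq:finite}. Choose four disjoint events $W_1,\dots,W_4\subseteq U_{m_0}$, each a union of infinitely many of the $Z_k$. Take $m\ge m_0$ so large that Eq.~\eqref{eq:sparse} holds for all four. The events $U_m\setminus W_1$ and $U_m\setminus W_2$ cover $U_m$, and the same is true for $W_3$ and $W_4$. So by Lemma~\ref{l:rules}(d),
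\[
W_1\cup W_2\succ U_m,\qquad W_3\cup W_4\succ U_m\succeq C\succ U_{m_0}\setminus U_m.
\]
One more use of that rule gives $W_1\cup\dots\cup W_4\succ U_{m_0}$. This is impossible, because the left side is contained in the right.
\end{proof}

\subsection{Proof of Lemma~\ref{l:ideal}}

\begin{proof}
Let $A\preceq B$ be negligible, and take a sequence that witnesses this for $B$. By Lemma~\ref{l:rules}(d), joining its terms in pairs gives a witness for $A\cup B$. So finite unions are negligible.

For a countable union, we may assume that the events are disjoint and non-empty. Let $C$ be a greatest one. By Lemma~\ref{l:tails}, all but finitely many of them have a union $\prec C$, which is therefore negligible. Hence so is the whole union.

Only $D$ itself is $\succeq D$, so $D$ is not negligible. Finally, in a family of disjoint non-negligible events, each member $A$ has a finite number of members $\succeq A$. Members that share this number are equivalent, so there are finitely many of them. The family is therefore countable.
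\end{proof}

\subsection{Proof of Lemma~\ref{l:probability}}

\begin{proof}
All events in this proof lie in $S$. Let $C$ be non-negligible.

First, $S$ is a finite union of events $\prec C$. Indeed, every non-negligible event contains infinitely many disjoint non-negligible events, and all but finitely many of these are $\prec C$. Take a maximal family of disjoint non-negligible events $\prec C$. It is countable by Lemma~\ref{l:ideal}. By maximality the rest of $S$ is negligible, and hence $\prec C$. By Lemma~\ref{l:tails}, all but finitely many members of the family can be merged into one event $\prec C$.

Let $m_C(A)\ge1$ be the least number of events $\prec C$ whose union is $A$. Let $n_C(A)$ be the greatest number of disjoint events $\succeq C$ inside $A$. By Lemma~\ref{l:rules}(d),
\begin{equation}\label{eq:count1}
A\preceq B\quad\Longrightarrow\quad n_C(A)<m_C(B).
\end{equation}
In particular, $n_C(A)$ is finite. We also have
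\begin{equation}\label{eq:count2}
m_C(A)\le n_C(A)+2.
\end{equation}
To see this, put $k=n_C(A)$. Split $C$ into $k+1$ non-negligible parts, and let $C'$ be the least important one. Any $k$ events $\prec C'$ have a union $\prec C$. Divide $A$ into finitely many cells $\prec C'$, and repeatedly extract a minimal union of cells that is $\succeq C$. This can be done at most $k$ times, and what remains is $\prec C$. Removing one cell from each extracted union makes it $\prec C$, and the removed cells together are $\prec C$. This proves Eq.~\eqref{eq:count2}.

For each $j\geq1$, split $S$ into $j$ non-negligible parts, and let $C_j$ be the least important one. Then $n_{C_j}(S)\ge j$. Define
\[
P(A)=\lim_j\frac{n_{C_j}(A)}{n_{C_j}(S)},
\]
where the limit is taken along a fixed non-principal ultrafilter. For disjoint $A$ and $B$, Eqs.~\eqref{eq:count1} and~\eqref{eq:count2} give
\[
n_C(A)+n_C(B)\le n_C(A\cup B)\le m_C(A)+m_C(B)\le n_C(A)+n_C(B)+4.
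\]
So $P$ is a finitely additive probability. By the same two equations, $A\preceq B$ implies $P(A)\le P(B)$. In particular, $P(C_j)\le1/j$.

A negligible event is $\prec C_j$ for all $j$, and so has probability zero. A non-negligible event $C$ has $P(C)\ge1/m_C(S)>0$.

Finally, let $E_1,E_2,\dots$ be disjoint, and fix $j$. All but finitely many of them are $\prec C_j$. By Lemma~\ref{l:tails}, some tail $\bigcup_{n\ge m}E_n$ is $\prec C_j$, and so has probability at most $1/j$. Hence $P$ is countably additive.
\end{proof}

\subsection{Proof of Lemma~\ref{l:utility}}

\begin{proof}
By Property~\ref{p:bets}, for every step $d$ and all disjoint $A$ and $B$ of positive probability, $P(A)>P(B)$ implies $dA\succ dB$.

First we show that two steps $d$ and $d'$ have an exchange rate. Let $(A,B)$ and $(A',B')$ be pairs of disjoint events of positive probability, with
\[
P(B')/P(A')<P(B)/P(A).
\]
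We claim that $dA\succeq d'B$ implies $dA'\succ d'B'$. Suppose instead that $dA'\preceq d'B'$. Choose large integers $k$ and $l$ with
\[
P(A)/k<P(A')/l,\qquad P(B')/l<P(B)/k.
\]
Cut $A$ and $B$ each into $k$ parts of equal probability. By Lemma~\ref{l:rules}(d), some parts $A_0$ and $B_0$ satisfy $dA_0\succeq d'B_0$. In the same way, cutting $A'$ and $B'$ into $l$ parts gives $dA_0'\preceq d'B_0'$.

For large $k$ and $l$, there is room outside these four parts for disjoint events $G$ and $H$ with
\[
P(A_0)<P(G)<P(A_0'),\qquad P(B_0')<P(H)<P(B_0).
\]
Then
\[
dG\succ dA_0\succeq d'B_0\succ d'H\qquad\text{and}\qquad dG\prec dA_0'\preceq d'B_0'\prec d'H.
\]
Within each chain the events are pairwise disjoint, so transitivity gives a contradiction. This proves the claim.

Hence there is a $\rho(d,d')\in[0,\infty]$ such that, for disjoint events of positive probability, $dA\succ d'B$ if $P(B)/P(A)<\rho(d,d')$, and $dA\prec d'B$ if $P(B)/P(A)>\rho(d,d')$. Clearly $\rho(d,d)=1$.

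Next, there is a step $e$ with $\sup_d\rho(d,e)<\infty$. Otherwise we can choose steps $d_n$ with $\rho(d_{n+1},d_n)>2$. Take disjoint events $E_n$ with $P(E_n)=2^{-n}$. Then $d_{n+1}E_{n+1}\succ d_nE_n$ for all $n$. This contradicts Lemma~\ref{l:ascent} for the improvement that takes $d_n$ on $E_n$.

Write $\rho(s,r)$ for $\rho((s,r),e)$. By Properties~\ref{p:mix} and~\ref{p:rewards}, it does not change when $r$ or $s$ is replaced by an equally ranked reward. We show that
\[
\rho(s,t)=\rho(s,r)+\rho(r,t)\quad\text{whenever }t\succ_\Omega r\succ_\Omega s.
\]
Take an event $A$ of small positive probability. Take disjoint $B_1$ and $B_2$ outside $A$, with $P(B_1)>\rho(s,r)P(A)$ and $P(B_2)>\rho(r,t)P(A)$. Taking $(s,r)$ on $A$ while giving up $e$ on $B_1$ is a loss. So is then taking $(r,t)$ on $A$ while giving up $e$ on $B_2$. Hence $(s,t)A\prec e(B_1\cup B_2)$, which gives $\rho(s,t)\le\rho(s,r)+\rho(r,t)$. Reversing the inequalities, and omitting $B_i$ if its rate is zero, gives the opposite bound.

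So there is a function $u$, equal on equally ranked rewards, with $u(r)-u(s)=\rho(s,r)$ for every step. It is bounded by the choice of $e$, and non-constant because $\rho(e,e)=1$. The two implications of the lemma now hold when $P(A)>0$.

If $P(A)=0$, choose $B_0\subseteq B$ of such small positive probability that $d(A\cup B_0)\prec e(B\setminus B_0)$. By Lemma~\ref{l:rules}(a), first $dA\prec e(B\setminus B_0)$, and then $dA\prec eB$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:normal}}

\begin{proof}
Let $\nu$ be a diffuse probability on $\Omega$, and $<$ any well-ordering. Call a map $f\colon\Omega\to\Omega$ \emph{thin} if all of its fibres have $\nu$-probability zero. The identity $f_0$ is thin. Given a thin $f_n$, let $\delta_n$ be the supremum of $\nu\{g<f_n\}$ over all thin $g$ with $g\le f_n$ pointwise. Choose a thin $f_{n+1}\le f_n$ with $\nu\{f_{n+1}<f_n\}\ge\delta_n/2$.

Since $<$ is a well-ordering, each state lies in only finitely many of the sets $\{f_{n+1}<f_n\}$. By countable additivity their probabilities tend to zero, so $\delta_n\to0$. The pointwise limit $f$ of the $f_n$ is thin, because each of its fibres lies in a countable union of fibres of the $f_n$. If $g\le f$ is thin, then $\nu\{g<f\}\le\delta_n$ for all $n$, and so $\nu\{g<f\}=0$.

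Put $\mu=\nu\circ f^{-1}$. It is diffuse because $f$ is thin. Given a partition, let $h(\omega)$ be the least element of the cell of $\omega$ if that cell has $\mu$-probability zero, and let $h(\omega)=\omega$ otherwise. Every fibre of $h$ has $\mu$-probability zero. So $h\circ f$ is thin, and $h\circ f\le f$. Therefore
\[
\mu\{\omega\colon h(\omega)<\omega\}=\nu\{h\circ f<f\}=0,
\]
which says that $(\mu,<)$ is normal.
\end{proof}

\end{document}
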